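\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem*{theorem}{Theorem}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of Pairwise Preference Convergence in Gaussian Bayesian Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two agents who learn from each other's noisy behavior can settle on a shared preference.
Kemp, Hongler, and Gallay modeled this process by two linear stochastic differential equations, which they analyzed through Fokker-Planck equations, a long-time approximation, and simulations.
We prove their main result by applying the product rule twice.
For all positive learning times $\alpha,\beta$ and deterministic initial values, the preferences converge almost surely and in mean square to a common Gaussian limit, whose mean and variance we give exactly.
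When the agents have the same noise level $\sigma>0$, as the original model assumes, the variance of the difference of their preferences has a single peak, and the variance of the sum never exceeds $\sigma^2(1/\alpha+1/\beta)$.
The limiting variance attains this bound if and only if $\alpha=\beta$.
\end{abstract}

\maketitle

\section{Introduction}

A Bayesian agent gives less weight to each new observation as its evidence accumulates.
When two such agents observe one another, early fluctuations are built into both of their beliefs, and the preference on which they agree is random.
Kemp, Hongler, and Gallay \cite{KHG} introduced a Gaussian model of this interaction.
They found that the preferences merge, that the expected limit is an average of the initial preferences with weights fixed by the learning times, and that the variance of the disagreement peaks at a relaxation time $t^\star$.
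They also gave an upper bound for the variance of the sum of the preferences.

Their derivation constructs and inverts the propagator of the noiseless system to obtain the joint distribution.
It treats the difference of the preferences by rescaling space, density, and time in a Fokker-Planck equation.
The bound for the sum comes from discarding a drift that vanishes at long times, and is checked by simulation.
That drift acts at early times and is correlated with the noise, so a proof must show that it cannot increase the variance.
We know of no other derivation of the bound.

Convergence under decreasing gains is familiar in control theory.
Huang and Manton \cite{HM} proved it for discrete-time models, including one with two agents.
Li and Zhang \cite{LZ} treated continuous-time balanced networks with a common gain, where the average of the states is a martingale.
Cheng \textit{et al.} \cite{Cheng} allowed different gains in networks with a leader.
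The model of Ref.~\cite{KHG} has no leader, and its average has a drift whenever the learning times differ.

A drift can be removed by passing to quantities that the noiseless motion conserves.
Reference \cite{KHG} does this, following Chandrasekhar \cite{Chandra}, and our integrating factor for the difference is taken from there.
Conserved averages with time-dependent weights are also classical.
The weights are Kolmogorov's absolute probability sequences \cite{Kolm}, which Touri and Nedi\'c \cite{TN} applied to averaging dynamics.
Closest to our argument, Popescu and Vaidya \cite[Sec.~5]{PV} use such an average to reduce a noisy, exponentially contracting recursion to a scalar sum of independent terms.

Here we choose the conserved average so that its two weights are equal at the \emph{final} time.
The weights are then given by a single integral, and a one-line estimate of that integral proves the variance bound.
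We first identify the conserved quantities, then restore the noise and read off the laws of the difference and the sum.
Two short appendices, which the proof does not use, measure the accuracy of the bound and show that it can fail for unequal noise levels.

\section{Preference Dynamics of Two Agents}

Let the agents have learning times $\alpha,\beta>0$ and noise levels $\sigma_x,\sigma_y\ge0$. Write
\[
a=t+\alpha,\qquad b=t+\beta,\qquad R=ab,\qquad \delta=\alpha-\beta,
\]
so that $R'=a+b$ and $a-b=\delta$.
In the model of Ref.~\cite{KHG}, the preferences $X_t,Y_t$ start at given numbers $x_0,y_0$ and solve
\begin{equation}\label{model}
dX_t=\frac{-\Delta_t\,dt+\sigma_y\,dW_{2,t}}{a},\qquad
dY_t=\frac{\Delta_t\,dt+\sigma_x\,dW_{1,t}}{b},
\end{equation}
where $\Delta_t=X_t-Y_t$ and $W_1,W_2$ are independent standard Brownian motions.
We also set $\Sigma_t=X_t+Y_t$.
For a horizon $0<T\le\infty$, define
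\begin{equation}\label{kdef}
k(t)=\delta R(t)\int_t^T\frac{du}{R(u)^2},\qquad
H(T)=\int_0^T\Big(\frac1{a^2}+\frac1{b^2}\Big)dt
=\frac1\alpha-\frac1{\alpha+T}+\frac1\beta-\frac1{\beta+T}.
\end{equation}

Reference \cite{KHG} states its conclusions in running text, under the standing assumption $\sigma_x=\sigma_y$.
We collect them in one theorem, which also gives the exact variance of the sum and imposes equal noise only where indicated.
Constants count as Gaussian variables, so the noiseless case is included.

\begin{theorem}
The solution of Eq.~\eqref{model} has the following properties.
\begin{enumerate}
\item[(i)] The difference $\Delta_t$ is Gaussian, with mean $\alpha\beta\Delta_0/R(t)$ and variance
\begin{equation}\label{v}
v(t)=\frac{\sigma_x^2(a^3-\alpha^3)+\sigma_y^2(b^3-\beta^3)}{3R^2}.
\end{equation}
Unless both noise levels vanish, $v$ attains a positive maximum at a time $0<t^\star<\infty$.
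If $\sigma_x=\sigma_y>0$, it increases strictly before $t^\star$ and decreases strictly afterwards.

\item[(ii)] The preferences $X_t$ and $Y_t$ converge, almost surely and in mean square, to a common limit $L$. We write $\Sigma_\infty=2L$.

\item[(iii)] For $0<T\le\infty$, the sum $\Sigma_T$ is Gaussian, with
\begin{equation}\label{sumlaw}
\E\Sigma_T=\Sigma_0+k(0)\Delta_0,\qquad
\Var\Sigma_T=\int_0^T\Big[\sigma_y^2\frac{(1+k)^2}{a^2}+\sigma_x^2\frac{(1-k)^2}{b^2}\Big]dt.
\end{equation}
In particular, $L$ is Gaussian with mean $wx_0+(1-w)y_0$, where $0<w<1$. The weight is $w=1/2$ if $\alpha=\beta$, and otherwise
\begin{equation}\label{w}
w=\frac{\alpha}{\alpha-\beta}+\frac{\alpha\beta}{(\alpha-\beta)^2}\ln\frac\beta\alpha.
\end{equation}

\item[(iv)] If $\sigma_x=\sigma_y=\sigma>0$, then for $0<T\le\infty$,
\begin{equation}\label{bound}
\Var\Sigma_T\le\sigma^2H(T),
\end{equation}
with equality if and only if $\alpha=\beta$. In particular, $\Var\Sigma_\infty\le\sigma^2(1/\alpha+1/\beta)$.
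\end{enumerate}
\end{theorem}

This statement corrects two formulas of Ref.~\cite{KHG}.
Equation (10) there omits the terms $\alpha^3,\beta^3$ of Eq.~\eqref{v}, which are needed for $v(0)=0$.
Also, the limiting variance of each preference is one quarter of that of the sum, rather than one half.

Besides the product rule, we use only the following textbook facts from stochastic calculus \cite{RY}.
If $f$ is deterministic and square integrable on $[0,T)$, with $T\le\infty$, then $\int_0^t f\,dW$ converges almost surely and in mean square as $t\uparrow T$.
Its limit $\int_0^Tf\,dW$ is a centered Gaussian variable with variance $\int_0^Tf^2\,dt$.

\subsection{Dynamics without Noise}\label{sec:det}

When the noise is absent, Eq.~\eqref{model} reads $\Delta'=-(R'/R)\Delta$ and $\Sigma'=\delta\Delta/R$.
By definition, $(k/R)'=-\delta/R^2$. Hence
\begin{equation}\label{conserved}
(R\Delta)'=0,\qquad
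(\Sigma+k\Delta)'=\Big[\frac{\delta}{R^2}+\Big(\frac kR\Big)'\,\Big]R\Delta=0.
\end{equation}
The second conserved quantity is the weighted sum $(1+k)X+(1-k)Y$.

We need one estimate of the weights. Since $R'$ is positive and strictly increasing, for $t<T$ we have
\[
0<R'(t)\int_t^T\frac{du}{R(u)^2}<\int_t^T\frac{R'(u)}{R(u)^2}\,du\le\frac1{R(t)}.
\]
Multiplying by $R(t)$ shows that
\begin{equation}\label{theta}
k=\theta\,\frac{\delta}{a+b}\qquad\text{with}\quad 0<\theta(t)<1.
\end{equation}
In particular, $|k|<1$.

The initial value of $k$ is elementary.
It vanishes if $\delta=0$.
Otherwise, we integrate $\delta^2/R^2=(b^{-1}-a^{-1})^2=a^{-2}+b^{-2}-(2/\delta)(b^{-1}-a^{-1})$ to get
\begin{equation}\label{k0}
k(0)=\frac{\alpha\beta}{\delta}H(T)+\frac{2\alpha\beta}{\delta^2}\ln\frac{\beta(\alpha+T)}{\alpha(\beta+T)},
\end{equation}
where the logarithm means $\ln(\beta/\alpha)$ when $T=\infty$.

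\subsection{Dynamics with Noise}

Both $R\Delta$ and $\Sigma+k\Delta$ are linear combinations of $X$ and $Y$ with smooth deterministic coefficients.
When we apply the product rule to Eq.~\eqref{model}, the $dt$ terms therefore cancel exactly as in Eq.~\eqref{conserved}, and only the noise remains:
\begin{align}
d(R\Delta)&=\sigma_y\,b\,dW_2-\sigma_x\,a\,dW_1,\label{first}\\
d(\Sigma+k\Delta)&=\sigma_y\frac{1+k}{a}\,dW_2+\sigma_x\frac{1-k}{b}\,dW_1.\label{second}
\end{align}
The first identity will give parts (i) and (ii), and the second will give parts (iii) and (iv).

\subsection{Solution of the Coupled Equations}

\subsubsection{The Difference Process}

Integrating Eq.~\eqref{first} shows that $R\Delta_t$ is Gaussian, with mean $\alpha\beta\Delta_0$ and variance $\int_0^t[\sigma_x^2(u+\alpha)^2+\sigma_y^2(u+\beta)^2]\,du$.
This is the law stated in (i).
We have $v(0)=0$ and $v(t)=O(1/t)$, and $v>0$ on $(0,\infty)$ unless both noise levels vanish.
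So $v$ attains its maximum at some $0<t^\star<\infty$.

If $\sigma_x=\sigma_y=\sigma>0$, differentiating Eq.~\eqref{v} gives
\[
v'=\frac{R'}{R}\,(\sigma^2h-2v),\qquad h=\frac{a^2+b^2}{ab(a+b)}=\frac1a+\frac1b-\frac2{a+b}.
\]
Here $h'=4/(a+b)^2-a^{-2}-b^{-2}<0$, because $(a+b)/2\ge\min(a,b)$.
At every zero of $v'$ we thus have $v''=\sigma^2h'R'/R<0$, so every critical point is a strict local maximum.
Two such points would have a local minimum between them.
Hence $t^\star$ is the only critical point, which proves (i).

Now write
\[
X_t=x_0-\int_0^t\frac{\Delta_u}{u+\alpha}\,du+\sigma_y\int_0^t\frac{dW_{2,u}}{u+\alpha}.
\]
By (i), $(\E\Delta_u^2)^{1/2}=O\big((1+u)^{-1/2}\big)$.
Minkowski's inequality then shows that $\int_0^\infty|\Delta_u|(u+\alpha)^{-1}du$ has a finite second moment.
By dominated convergence, the first integral converges almost surely and in mean square.
So does the second, because its integrand is square integrable.
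The same argument applies to $Y_t$, and the two limits agree because $\E\Delta_t^2\to0$.
This proves (ii).

\subsubsection{The Sum Process}

As $t\uparrow T$, the product $k(t)\Delta_t$ tends to zero almost surely.
For finite $T$ this holds because $k(T)=0$, and for $T=\infty$ because $|k|<1$ and $\Delta_t\to0$.
Integrating Eq.~\eqref{second}, whose coefficients are square integrable since $|k|<1$, we obtain
\begin{equation}\label{rep}
\Sigma_T=\Sigma_0+k(0)\Delta_0+\sigma_y\int_0^T\frac{1+k}{a}\,dW_2+\sigma_x\int_0^T\frac{1-k}{b}\,dW_1.
\end{equation}
The two integrals are independent centered Gaussian variables, which gives Eq.~\eqref{sumlaw}.
For $T=\infty$, the weight of $x_0$ in $\E L$ is $w=[1+k(0)]/2\in(0,1)$, and Eq.~\eqref{k0} turns this into Eq.~\eqref{w}.
This proves (iii).

Finally, let $\sigma_x=\sigma_y=\sigma>0$.
We compare the integrands of $\Var\Sigma_T/\sigma^2$ and $H(T)$.
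Expanding the squares and using Eq.~\eqref{theta},
\begin{equation}\label{key}
\frac{(1+k)^2}{a^2}+\frac{(1-k)^2}{b^2}-\frac1{a^2}-\frac1{b^2}
=\frac{k^2(a^2+b^2)-2k\delta(a+b)}{R^2}
=-\frac{\delta^2}{R^2}\,\theta\,(2-c\,\theta),
\end{equation}
where $c=(a^2+b^2)/(a+b)^2$.
Both $c$ and $\theta$ lie in $(0,1)$.
The right side is therefore negative if $\delta\ne0$ and zero if $\delta=0$.
Integrating over $[0,T)$ proves (iv) and completes the proof of the theorem.\hfill$\square$

\section{Discussion}

The proof rests on the two identities \eqref{first} and \eqref{second} and the estimate \eqref{theta}.
It needs no partial differential equation, change of time, or matrix inversion.
The same identities give the full transition distribution treated in Appendix B of Ref.~\cite{KHG}.
For finite $T$, they show that $\Delta_T$ and $\Sigma_T$ are jointly Gaussian, with the means and variances found above and
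\[
\Cov(\Delta_T,\Sigma_T)=\frac1{R(T)}\int_0^T\Big[\sigma_y^2\,\frac{b(1+k)}{a}-\sigma_x^2\,\frac{a(1-k)}{b}\Big]dt.
\]
Equation \eqref{rep} also supplies the exact description of the sum that the Discussion of Ref.~\cite{KHG} asks for.

The argument explains why the long-time approximation yields an upper bound.
Discarding the drift of $\Sigma_t$ amounts to setting $k=0$ in the variance \eqref{sumlaw}.
The true dynamics shift weight toward the agent with the longer learning time, whose updates fluctuate less when the noise levels are equal.
Too large a shift would raise the variance again, and Eq.~\eqref{theta} rules this out.

Our results concern the continuous-time model \eqref{model} with fixed noise levels.
They do not address agents who also infer each other's variances, a nonlinear problem raised in Ref.~\cite{KHG}.
For larger populations with linear updates, conserved weighted averages still exist, and the task would be to find an analog of Eq.~\eqref{theta}.

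\appendix

\section{Accuracy of the Variance Bound}

Let $\sigma_x=\sigma_y=\sigma>0$.
Since $c<1$, the right side of Eq.~\eqref{key} is nonincreasing in $\theta$ on $[0,1]$.
At $\theta=1$, both $(1+k)/a$ and $(1-k)/b$ equal $2/(a+b)$.
The integrand in Eq.~\eqref{sumlaw} is thus at least $8\sigma^2/(a+b)^2$, and so
\[
\frac{4\sigma^2}{\alpha+\beta}\le\Var\Sigma_\infty\le\sigma^2\Big(\frac1\alpha+\frac1\beta\Big).
\]
As a fraction of the upper bound, the gap between that bound and the true variance is at most $(\alpha-\beta)^2/(\alpha+\beta)^2$.
This is consistent with the simulations reported in Ref.~\cite{KHG}, where the bound is most accurate when the learning times are close or both large.

\section{Unequal Noise Levels}

Although Ref.~\cite{KHG} assumes $\sigma_x=\sigma_y$, it writes the limiting bound as $\sigma_x^2/\alpha+\sigma_y^2/\beta$.
This expression need not be a bound without that assumption.
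If $\alpha>\beta$, Eq.~\eqref{theta} gives $(1-k)/b>2/(a+b)$, so Eq.~\eqref{sumlaw} implies $\Var\Sigma_\infty\ge2\sigma_x^2/(\alpha+\beta)$.
For $\alpha=3$, $\beta=1$, $\sigma_x=3$, and $\sigma_y=1$, the variance is at least $9/2$, whereas $\sigma_x^2/\alpha+\sigma_y^2/\beta=4$.

Exchanging the two noise levels in the expression does not repair it.
If $\alpha>\beta$ and $\sigma_x=0<\sigma_y$, then $k>0$, and Eq.~\eqref{sumlaw} gives $\Var\Sigma_\infty>\sigma_y^2/\alpha+\sigma_x^2/\beta$.
The exact formula \eqref{sumlaw} holds in all of these cases.

\end{document}
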